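# Compositional Abstractions for Lattices of Randomly Switched Linear Systems: The Large-Network Limit of the Almost Sure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical discrete-time linear subsystems on a lattice, together with an abstraction and a fixed linear interface. Each subsystem draws its mode from a finite set, independently at every step. We make three nondegeneracy assumptions: the error does not collapse in one step, it is controllable and observable through the switching, and it propagates along the lattice. No sign condition is imposed. We prove that the top Lyapunov exponent of the error on a finite torus converges as the torus grows, and that the limit is the almost sure growth rate of every nonzero, finitely supported error in the infinite network. It follows that a small-gain condition is necessary and sufficient for almost sure decay at a size-independent rate, provided that local simulation functions may depend on a neighborhood and have a small degree $p>0$. No fixed degree suffices. We verify the assumptions for a class of invertible single-channel networks, for all parameters when links never vanish and for almost all parameters when they do. The proof also gives the existence of the free energy for lattice directed polymers whose weights take finitely many nonzero complex values.

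## I. Introduction

A continuous abstraction is a simplified model on which a controller is designed. An interface transfers the controller to the plant, and a simulation function bounds the output mismatch [2]. For networks, these objects can be assembled from parts [3]. Sharifi, Swikir, Noroozi and Zamani [1] made this construction independent of the number of switched subsystems. They replace a large network by an infinite one on $\ell^p$, $p\ge1$, and add up local simulation functions under the small-gain condition of [4].

The method rests on the premise that an infinite network behaves like its large finite counterparts. Certificates for the infinite network do pass to its truncations [5], [6], and finite-step small-gain conditions are necessary for its exponential input-to-state stability [6]. The opposite direction determines how much the method can achieve: *if the abstraction works for large finite networks, must the infinite network have a compositional certificate?* For time-invariant lattices, Fourier analysis links the two settings [7]. We address the question for random switching, the usual model of link failures and packet losses.

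For a network of fixed size $n$, the almost sure error rate is a Lyapunov exponent $\lambda_n$ [8], [9], and almost sure stability is equivalent to the stability of small moments [10], [11]. These results give no uniformity in $n$. For nonnegative matrices, the limit $n\to\infty$ is a directed polymer problem [12]. The polymer free energy exists by superadditivity [13], and Comets and Vargas [14] expressed it through fractional moments. Positivity is essential there, since paths are discarded to obtain lower bounds. In oscillatory systems, paths cancel. Polymers with signed or complex weights [15] have been solved on trees [16], and convergence of Lyapunov exponents on lattices has been observed numerically [17]. We know of no general existence proof on lattices that allows cancellation.

We treat identical linear subsystems, a fixed interface, and modes that are independent in space and time. Under Assumptions IV.1–IV.3 we prove two results.

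1. The exponents $\lambda_n$ converge to the almost sure rate of finitely supported errors in the infinite network. The formula of [14] for this rate remains valid without positivity (Theorem IV.4).
2. The limit is negative exactly when there are neighborhood-dependent local simulation functions, of some degree $p\in(0,1]$, that satisfy the small-gain condition (Theorem IV.5).

The main step is a lower bound on the growth. We show that every error attains the fractional-moment rate, up to a small loss, with a probability bounded away from zero on arbitrarily long horizons. This would improve the least expected rate over all errors unless the two rates were equal. The finite-volume estimate we use is in the spirit of [14], [18], and an infimum over initial states also appears in [19].

*Notation:* We write $|\cdot|$ for the maximum norm and its induced matrix norm. For a sequence $e$, put $\|e\|=\sup_i|e_i|$ and $|e|_p^p=\sum_i|e_i|^p$. The unit vectors of $\mathbb Z^d$ are $\iota_1,\dots,\iota_d$. The sequence $g\mathbf 1_i$ equals $g$ at node $i$ and zero elsewhere. The constant $C$ may change from line to line.

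## II. System Description

The nodes form the torus $(\mathbb Z/n\mathbb Z)^d$, or $\mathbb Z^d$ when $n=\infty$. The modes $\sigma_i(k)$ are independent and identically distributed on a finite set $S$, and every mode has positive probability. In mode $s=\sigma_i(k)$, subsystem $i$ is

$$
x_i^+=A_sx_i+D_sw_i+B_su_i,\qquad y_i=C_sx_i,\qquad x_i\in\mathbb R^N .
$$

The internal input $w_i$ collects components of the outputs $y_j$ with $|j-i|=1$, in the same way at every node. The abstract subsystems have the same form and carry hats. Following [1], we assume

$$
A_sP=P\hat A_s-B_sQ_s,\qquad D_s=P\hat D_s-B_sT_s,\qquad C_sP=\hat C_s,
$$

and use the interface $u_i=K_se_i+Q_s\hat x_i+R_s\hat u_i+T_s\hat w_i$, where $e_i=x_i-P\hat x_i$. Then $y_i-\hat y_i=C_se_i$ and

$$
e_i^+=(A_s+B_sK_s)e_i+D_s(w_i-\hat w_i)+(B_sR_s-P\hat B_s)\hat u_i .
$$

The error therefore satisfies

$$
e^+=M(\sigma)e+G(\sigma)\hat u,\qquad
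(M(\sigma)e)_i=\sum_{|j|\le1}M_j\big((\sigma_{i+l})_{|l|\le1}\big)\,e_{i+j},\tag{1}
$$

where $G$ is block diagonal. Only the form (1) is used below, and the proofs of the two theorems allow complex matrices.

Let $U_t=M(\sigma(t-1))\cdots M(\sigma(0))$, with blocks $U_t(i,j)$. We write $U_t(\omega)$ for its value under a given switching pattern $\omega$. Row $i$ of $U_t$ involves only nodes and modes within distance $t$ of $i$, and $\sum_j|U_t(i,j)|\le L^t$ for a constant $L\ge1$. For finite $n$, the Furstenberg–Kesten theorem [8] gives

$$
\lambda_n:=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|U_t\|=\lim_{t\to\infty}\tfrac1t\log\|U_t\|\quad\text{almost surely}.
$$

On $\mathbb Z^d$, define

$$
\Phi_t(p)=\sum_j\mathbb E|U_t(0,j)|^p,\qquad
\lambda_*=\inf_{t\ge1,\ 0<p\le1}\frac{\log\Phi_t(p)}{pt}.\tag{2}
$$

## III. Abstractions for Randomly Switched Systems

We adapt the notions of [1] by averaging over the current modes and admitting degrees below one.

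**Definition III.1.** A *simulation function of degree* $p>0$ is a function $V$ such that, for some $C>0$ and $\vartheta\in(0,1)$,

$$
|e|_p^p\le V(e)\le C|e|_p^p,\qquad \mathbb E\,V(e^+)\le\vartheta V(e)+C|\hat u|_p^p
$$

whenever $|e|_p$ and $|\hat u|_p$ are finite.

**Definition III.2.** *Local simulation functions of degree $p$ and radius $R$* are translates $V_i$ of one function on the infinite network, with $V_i$ depending only on $(e_j)_{|j-i|\le R}$, such that

$$
|e_i|^p\le V_i(e)\le C\sum_{|j|\le R}|e_{i+j}|^p,
$$

$$
\mathbb E\,V_i(e^+)\le\theta V_i(e)+\sum_{|j|\le R}\gamma_jV_{i+j}(e)+C\sum_{|j|\le R}|\hat u_{i+j}|^p\tag{3}
$$

for some $\theta\in(0,1)$ and $\gamma_j\ge0$. They satisfy the *small-gain condition* if $\Psi=(\gamma_{j-i}/(1-\theta))_{i,j}$ has spectral radius $r(\Psi)=\sum_j\gamma_j/(1-\theta)<1$.

Unlike the functions in [1], each $V_i$ may depend on a neighborhood of node $i$. The radius does not depend on the network size.

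**Proposition III.3.** *Suppose that local simulation functions satisfy the small-gain condition, and let $2R+3\le n\le\infty$. Then $V=\sum_iV_i$ is a simulation function. If $\hat u(k)$ depends only on earlier modes and $\|\hat u(k)\|\le\bar u$, then*

$$
\sup_i\mathbb E|y_i(k)-\hat y_i(k)|^p\le C\vartheta^k\|e(0)\|^p+C\bar u^p .
$$

*The constants $C$ and $\vartheta<1$ do not depend on $n$.*

*Proof.* The left side of (3) involves modes within distance $R+1$ of $i$, so (3) holds on these tori too. Put $\vartheta=\theta+\sum_j\gamma_j<1$. Summing (3) over $i$ proves the first claim. Taking expectations and suprema in (3), and iterating, proves the second. ∎

## IV. Compositional Construction and Its Necessity

We measure errors by a seminorm $[\cdot]$, which is either

$$
[e]=\|e\|\qquad\text{or}\qquad[e]=\sup_{i,a}|e_{i+\iota_a}-e_i| .
$$

The second choice suits diffusive coupling. In both cases $[e]\le2\|e\|$, and $\|e\|\le\ell\,[e]$ if $e$ is supported in a cube of $\mathbb Z^d$ with $\ell$ nodes per side. Below, $\kappa\in(0,1)$ is a constant that may be decreased finitely many times.

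**Assumption IV.1 (no collapse).** There is $C_0$ such that, for $n=\infty$ and all large finite $n$, every bounded $e$ with $[e]>0$ satisfies

$$
\mathbb E\log^2\big([U_1e]/[e]\big)\le C_0^2 .
$$

This holds if $\kappa[e]\le[M(\sigma)e]\le\kappa^{-1}[e]$ on $\mathbb Z^d$ for all $\sigma$ and $e$, because a torus corresponds to periodic data. By Minkowski's inequality, the assumption implies

$$
\mathbb E\log^2\big([U_te]/[e]\big)\le C_0^2t^2.\tag{4}
$$

**Assumption IV.2 (switching channel).** On $\mathbb Z^d$ there are finitely supported sequences $b,c$, with translates $b_i,c_i$, and positive integers $\tau,m$ such that:

- **(i)** $bc^\top=\sum_l\zeta_lU_\tau(\omega_l)$ for finitely many patterns $\omega_l$ that agree outside a finite set of nodes, and scalars with $\sum_l\zeta_l=0$.
- **(ii)** For every bounded $e$ there are $i$, $0\le t\le m$ and $\omega$ with $|c_i^\top U_t(\omega)e|\ge\kappa[e]$.
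- **(iii)** For every $f$ supported in a cube of side $\ell$ there are $i$, $0\le t\le m$ and $\omega$ with $|f^\top U_t(\omega)b_i|\ge\kappa\ell^{-m}\|f\|$.

Condition (i) holds with $\tau=1$ if changing the mode of one node changes $M$ by a rank-one operator. Conditions (ii) and (iii) express observability and controllability through this channel.

**Assumption IV.3 (propagation).** On $\mathbb Z^d$,

$$
\limsup_{t\to\infty}\ t^{-d}\,\mathbb E\,\#\{j:|c_j^\top U_tb|\ge\kappa^t\}>0 .
$$

Since $\kappa$ may be arbitrarily small, this assumption prescribes no particular growth rate. Section IV-B gives tests for the last two assumptions. The main results are as follows.

**Theorem IV.4.** *Under Assumptions IV.1–IV.3, $\lambda_*$ is finite and:*

1. *On the infinite network, $t^{-1}\log\|U_te\|\to\lambda_*$ almost surely for every finitely supported $e\ne0$.*
2. *$\lambda_n\to\lambda_*$ as $n\to\infty$.*

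*For statement 1, Assumption IV.1 is needed only for $n=\infty$.*

**Theorem IV.5.** *Under Assumptions IV.1–IV.3, the following are equivalent.*

- **(a)** *For some $\varepsilon>0$, infinitely many tori have $\lambda_n\le-\varepsilon$.*
- **(b)** *On the infinite network with $\hat u=0$, some finitely supported nonzero error decays exponentially with positive probability.*
- **(c)** *$\Phi_t(p)<1$ for some $t\ge1$ and $p\in(0,1]$.*
- **(d)** *There are local simulation functions of some degree $p\in(0,1]$ that satisfy the small-gain condition.*
- **(e)** *The infinite network has a simulation function of some degree $p>0$.*

### A. Proofs of the main results

**Lemma IV.6.** *We have $\limsup_n\lambda_n\le\lambda_*$. For finitely supported $e$ on $\mathbb Z^d$, $\limsup_t t^{-1}\log\|U_te\|\le\lambda_*$ almost surely. Assumption IV.1 for $n=\infty$ implies that $\lambda_*$ is finite.*

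*Proof.* For $p\le1$, the function $|\cdot|^p$ is subadditive. Independence and translation invariance therefore give $\Phi_{t+t'}(p)\le\Phi_t(p)\Phi_{t'}(p)$. The same holds for the analogous sums on a torus, and these equal $\Phi_t(p)$ when $n\ge2t+1$. For such $n$,

$$
\mathbb E\|U_{kt}\|^p\le n^d\,\Phi_t(p)^k .
$$

Jensen's inequality gives $\lambda_n\le(pt)^{-1}\log\Phi_t(p)$, which proves the first claim.

On $\mathbb Z^d$ we have $\mathbb E\|U_ke\|^p\le\Phi_k(p)|e|_p^p$. Submultiplicativity, Markov's inequality and the Borel–Cantelli lemma give the second claim. Finally, for finitely supported $e\neq0$, Jensen's inequality and (4) give

$$
(pt)^{-1}\log\Phi_t(p)\ge\limsup_k\,(kt)^{-1}\mathbb E\log\|U_{kt}e\|\ge-C_0.\qquad∎
$$

The next lemma takes the place of positivity. It joins two signals at a prescribed node, whatever is transmitted elsewhere.

**Lemma IV.7.** *Under Assumption IV.2(i), for $n=\infty$ and all large $n$, every bounded $e$, finitely supported $f$ and node $i$ satisfy*

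$$
\mathbb P\big(|f^\top U_\tau e|\ge\kappa\,|f^\top b_i|\,|c_i^\top e|\big)\ge\kappa .
$$

*Proof.* Take $i=0$, and let the $\omega_l$ agree at nodes with $|j|>R_0$. Replace all of them by one arbitrary common pattern at nodes with $|j|>R_0+2\tau$. The rows of $U_\tau(\omega_l)$ within distance $R_0+\tau$ of the origin do not change. Every other row is independent of $l$, both before and after the replacement, so it cancels in $\sum_l\zeta_lU_\tau(\omega_l)$. The identity in (i) thus persists, also on large tori.

Condition on the modes at nodes with $|j|>R_0+2\tau$. By the identity, some $l$ satisfies

$$
|f^\top U_\tau(\omega_l)e|\ge|f^\top b|\,|c^\top e|\Big/\sum_{l'}|\zeta_{l'}| .
$$

This pattern prescribes a fixed number of the remaining modes, so its conditional probability is bounded below. ∎

**Lemma IV.8.** *Let $\lambda_*$ be finite, and put $X=\max_{i\in[0,\ell)^d}\sum_j|U_\ell(i,j)|$ on $\mathbb Z^d$. For every $\varepsilon>0$ there is $\eta_0>0$ such that $\mathbb P(X\ge e^{(\lambda_*-\varepsilon)\ell})\ge\eta_0$ for all large $\ell$.*

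*Proof.* Tile $\mathbb Z^d$ by cubes of side $\ell$ and split $[0,k\ell)$ into $k$ time windows. During one window, a cube is influenced by at most $3^d$ cubes. By induction, $\sum_j|U_{k\ell}(0,j)|$ is at most the largest of $3^{dk}$ products, one for each sequence of adjacent or equal cubes. Each product consists of $k$ independent copies of $X$. Hence

$$
\Phi_{k\ell}(p)\le(2k\ell+1)^d\,(3^d\,\mathbb EX^p)^k .
$$

Letting $k\to\infty$ in (2) gives $\mathbb EX^p\ge3^{-d}e^{p\lambda_*\ell}$ for all $p\in(0,1]$.

Define $q$ by $e^{q\varepsilon}=2\cdot3^d$. For $\ell\ge q$, take $p=q/\ell$. Since $X\le L^\ell$,

$$
3^{-d}e^{q\lambda_*}\le e^{q(\lambda_*-\varepsilon)}+L^q\,\mathbb P\big(X\ge e^{(\lambda_*-\varepsilon)\ell}\big).
$$

The first term on the right is half of the left side. The claim follows with $\eta_0=\frac12\,3^{-d}e^{q\lambda_*}L^{-q}$. ∎

We now show that every error can make use of this growth.

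**Lemma IV.9.** *Let Assumptions IV.1–IV.3 hold and let $\varepsilon>0$. There are $\eta>0$ and infinitely many $T$ such that*

$$
\mathbb P\big([U_Te]\ge e^{(\lambda_*-\varepsilon)T}[e]\big)\ge\eta\tag{5}
$$

*for every bounded $e$, on $\mathbb Z^d$ and on all tori with $n\ge n_0(T)$.*

*Proof.* For large $t$, $c_j^\top U_tb$ vanishes when $|j|>2t$. By Assumption IV.3, after decreasing $\kappa$, there are infinitely many $t$ for which the deterministic set

$$
\mathcal G=\{j:\ \mathbb P(|c_j^\top U_tb|\ge\kappa^t)\ge\kappa\}
$$

has at least $\kappa t^d$ elements. Fix a positive integer $J$ with

$$
J(\lambda_*-\varepsilon/2)+\log\kappa>(J+1)(\lambda_*-\varepsilon).\tag{6}
$$

Take a large $t$ as above and put $\ell=Jt$. The positive constants $\eta_1,\eta_2,\eta_3$ below do not depend on $t$, $n$ or $e$.

*Step 1: fast growth starts in $\mathcal G$ with probability bounded below.* Apply Lemma IV.8 with $\varepsilon/2$. With probability at least $\eta_0$, some scalar row $f^\top$ of $U_\ell$ is supported in $\{|j|\le2\ell\}$ and satisfies

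$$
\|f\|\ge N^{-1}(2\ell+1)^{-d}e^{(\lambda_*-\varepsilon/2)\ell}.
$$

Assumption IV.2(iii) assigns to this row a node $j$, a length $t_2\le m$ and a pattern $\omega$. Necessarily $|j|\le3\ell$. Some fixed value of $t_2$ occurs with probability at least $\eta_0/(m+1)$.

Precede $U_\ell$ by $t_2$ independent steps. Given $U_\ell$, they agree with $\omega$ on the boundedly many modes that affect $U_{t_2}(\omega)b_j$ with probability bounded below. Consequently, for a deterministic threshold

$$
H=e^{(\lambda_*-\varepsilon/2)\ell-O(\log\ell)},
$$

the random set $Y=\{j:[U_{\ell+t_2}b_j]\ge H\}$ meets $\{|j|\le3\ell\}$ with probability at least $\eta_1$. Here we used that $U_{\ell+t_2}b_j$ is supported in a cube of side $O(\ell)$.

The law of $Y$ is translation invariant. If $j\in Y$ and $|j|\le3\ell$, then $Y$ meets $a+\mathcal G$ for every $a\in j-\mathcal G$, and all these $a$ satisfy $|a|\le5\ell$. Counting such $a$ and taking expectations gives

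$$
(10\ell+1)^d\,\mathbb P(Y\cap\mathcal G\ne\emptyset)\ge\eta_1\kappa t^d .
$$

Thus $\mathbb P(Y\cap\mathcal G\neq\emptyset)\ge\eta_2$.

*Step 2: joining the pieces.* Let $[e]>0$. Assumption IV.2(ii) gives a node $i$ and a length $t_1\le m$. On a torus, we apply it to the periodic extension of $e$. Let $W_1,\dots,W_5$ be the independent transition operators of consecutive windows of lengths

$$
t_1,\qquad\tau,\qquad t,\qquad\tau,\qquad\ell+t_2 .
$$

We reveal them in the order $W_1,W_5,W_3,W_2,W_4$.

- With probability at least $\eta_3$, $|c_i^\top W_1e|\ge\kappa[e]$. This requires only boundedly many prescribed modes.
- With probability at least $\eta_2$, some $j\in i+\mathcal G$ has $[W_5b_j]\ge H$. Choose such a $j$. Choose also a scalar row $f^\top$ of $W_5$, or a difference of two rows, with $|f^\top b_j|\ge H$ and $|f^\top e'|\le[W_5e']$ for all $e'$.
- Since $j-i\in\mathcal G$, we have $|c_j^\top W_3b_i|\ge\kappa^t$ with conditional probability at least $\kappa$.
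- Lemma IV.7 for $W_2$ at node $i$ gives $|c_j^\top W_3W_2W_1e|\ge\kappa^{t+2}[e]$ with conditional probability at least $\kappa$.
- Lemma IV.7 for $W_4$ at node $j$ gives $|f^\top W_4W_3W_2W_1e|\ge\kappa^{t+3}H[e]$ with conditional probability at least $\kappa$.

Hence $[W_5\cdots W_1e]\ge\kappa^{t+3}H[e]$ with probability at least $\eta_2\eta_3\kappa^3$. These events involve only nodes within distance $O(\ell)$ of $i$, so the argument applies on all sufficiently large tori.

At most $2m$ further steps lead to time $T=(J+1)t+2\tau+2m$. By (4) and Chebyshev's inequality, they lose at most a constant factor with conditional probability at least $1/2$. For large $t$, (6) now gives (5) with $\eta=\eta_2\eta_3\kappa^3/2$. ∎

*Proof of Theorem IV.4.* By Lemma IV.6, only the lower bounds remain. Define the least expected growth

$$
\mu_T(n)=\inf\big\{\mathbb E\log([U_Te]/[e]):\ e\text{ bounded},\ [e]>0\big\}.
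$$

Conditioning at time $T$ gives $\mu_{T+T'}(n)\ge\mu_T(n)+\mu_{T'}(n)$.

We treat the two statements together. For statement 1, put $\mu_T=\mu_T(\infty)$ and work on $\mathbb Z^d$. For statement 2, put $\mu_T=\liminf_n\mu_T(n)$ and work on sufficiently large tori. In either case $\mu_T$ is superadditive and $|\mu_T|\le C_0T$. Hence $\mu=\lim_T\mu_T/T$ exists. We claim that $\mu\ge\lambda_*$.

Fix $\delta\in(0,1)$ and $T_0$ with $\mu_{T_0}>(\mu-\delta)T_0$. Put $\chi_T=T^{-1}\log([U_Te]/[e])$. Split $T\chi_T$ into increments over windows of length $T_0$ and one shorter remainder. Each full increment has conditional mean at least $(\mu-\delta)T_0$. By (4), all terms have conditional second moment at most $C_0^2T_0^2$. Subtracting the conditional means gives

$$
\chi_T\ge\mu-\delta-\Delta_T,\tag{7}
$$

where $T\Delta_T$ is the sum of $(C_0+1)T_0$ and the absolute values of a martingale and of the remainder. For $T\ge T_0$, orthogonality of the martingale increments yields

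$$
\mathbb E\Delta_T\le C\sqrt{T_0/T},
$$

uniformly in $e$ and $n$. The martingale strong law and the Borel–Cantelli lemma also give $\Delta_T\to0$ almost surely.

Suppose that $\varepsilon=(\lambda_*-\mu)/2>0$, and take $\eta$ and $T$ from Lemma IV.9. On the event in (5) we have $\chi_T\ge\mu+\varepsilon$, and elsewhere (7) holds. Taking expectations and then the infimum over $e$ gives

$$
\mu_T/T\ge\mu-\delta-C\sqrt{T_0/T}+\varepsilon\eta .
$$

Letting $T\to\infty$ along the horizons of Lemma IV.9 yields $\delta\ge\varepsilon\eta$. Since $\varepsilon$ and $\eta$ do not depend on $\delta$, this is a contradiction. Thus $\mu\ge\lambda_*$.

On $\mathbb Z^d$, (7) now gives $\liminf_T\chi_T\ge\lambda_*$ almost surely. Statement 1 follows from $[U_Te]\le2\|U_Te\|$, and no finite torus was used in its proof. On a torus, the same inequality and superadditivity give $\lambda_n\ge\mu_T(n)/T$ for every $T$. Hence $\liminf_n\lambda_n\ge\mu\ge\lambda_*$. ∎

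*Proof of Theorem IV.5.* By Theorem IV.4 and (2), each of (a), (b) and (c) is equivalent to $\lambda_*<0$. Proposition III.3 gives (d)⇒(e). Under (e), $\mathbb E|U_te|_p^p$ decays exponentially, and the Borel–Cantelli lemma gives (b).

For (c)⇒(d) we use a finite-sum construction, as in [20]. By submultiplicativity, $\Phi_t(p)\le C\theta_0^t$ for some $\theta_0\in(0,1)$. Choose $\theta\in(\theta_0,1)$ and $R\ge1$ with $\theta^{1-R}\Phi_R(p)<1-\theta$. Set

$$
V_i(e)=\sum_{t=0}^{R-1}\theta^{-t}\,\mathbb E|(U_te)_i|^p,\qquad\gamma_j=\theta^{1-R}\,\mathbb E|U_R(0,j)|^p .
$$

The two-sided bound in Definition III.2 is immediate. Shifting the summation index gives

$$
\mathbb E\,V_i(M(\sigma)e)\le\theta V_i(e)+\theta^{1-R}\,\mathbb E|(U_Re)_i|^p\le\theta V_i(e)+\sum_j\gamma_jV_{i+j}(e).
$$

Since $p\le1$, the function $V_i$ is subadditive, so the input adds only the last term of (3). Finally, $r(\Psi)=\theta^{1-R}\Phi_R(p)/(1-\theta)<1$. ∎

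### B. Verification of the assumptions

Let $M^0$ be the operator in (1) when all nodes have one common mode. Let $M^0(z)$, $b(z)$ and $c(z)^\top$ be the Laurent symbols of $M^0$, of $u\mapsto\sum_iu_ib_i$, and of $e\mapsto(c_i^\top e)_i$.

**Lemma IV.10.** *If $(M^0(z),c(z)^\top)$ is observable whenever $|z_1|=\dots=|z_d|=1$, then Assumption IV.2(ii) holds. If $(M^0(z),b(z))$ is controllable for one $z$, then Assumption IV.2(iii) holds.*

*Proof.* In the first case, the inverse of the observability matrix is analytic on the unit torus and has summable coefficients. Hence $\|e\|\le C\sup_{i,\,t<N}|c_i^\top(M^0)^te|$.

In the second case, the determinant $\psi$ of the controllability matrix is a nonzero Laurent polynomial. Multiplying by the adjugate gives, on the unit torus,

$$
|\psi(z)|\,|f(z)|\le C\ell^d\max_{i,\,t<N}|f^\top(M^0)^tb_i| .
$$

By Bernstein's inequality, $|f(z)|\ge\|f\|/2$ on some cube of side $\kappa/\ell$ in that torus. Lagrange interpolation on a grid in this cube shows that $|\psi|\ge\kappa\ell^{-C}$ at one of its points. ∎

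**Lemma IV.11.** *Assumption IV.3 holds in the following cases.*

1. *Assumption IV.2(i) holds, and there are affinely independent $v_0,\dots,v_d\in\mathbb Z^d$, an integer $\nu\ge1$ and offsets $t_a,j_a$ such that, for all $a$ and all large $k$,*
$$
\mathbb P\big(|c_{j_a+kv_a}^\top U_{t_a+k\nu}\,b|\ge\kappa^k\big)\ge\kappa .
$$
2. *The entries of $M_j$, $b$ and $c$ are real polynomials in a parameter $\phi\in\mathbb R^q$, the assumption holds at one value $\phi_0$, and $\phi$ lies outside a certain Lebesgue null set. Here $\kappa$ may depend on $\phi$.*

*Proof.* (1) Take large $k_0,\dots,k_d$ with sum $k$. Join the corresponding $d+1$ windows by $d$ applications of Lemma IV.7. For

$$
t=k\nu+d\tau+\sum_at_a,\qquad j=\sum_a(j_a+k_av_a),
$$

we obtain $|c_j^\top U_tb|\ge\kappa^{k+d}$ with probability at least $\kappa^{2d+1}$. The number of tuples is of order $k^d$, and distinct tuples give distinct nodes.

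(2) We use the Remez-type inequality of [21]. For a real polynomial $g$ of degree at most $k$, a convex body $K\subset\mathbb R^q$ and a set $E\subset K$ of positive measure,

$$
\sup_K|g|\le\big(4q\operatorname{vol}K/\operatorname{vol}E\big)^k\sup_E|g| .
$$

Suppose that the assumption fails on a subset $Z$ of relative volume $2\delta>0$ in a ball $K\ni\phi_0$. For each switching pattern, $g(\phi)=c_j^\top U_tb$ has degree at most $Ct$. Put $\kappa_1=\kappa(\delta/4q)^C$. If $|g(\phi_0)|\ge\kappa^t$, then $|g|\ge\kappa_1^t$ outside a subset of $K$ of relative volume at most $\delta$.

Let $\mathcal N_t(\phi,\kappa)$ be the normalized expected count in Assumption IV.3. Fubini's theorem gives

$$
\int_Z\mathcal N_t(\phi,\kappa_1)\,d\phi\ge\delta\operatorname{vol}(K)\,\mathcal N_t(\phi_0,\kappa).
$$

The left side tends to zero by dominated convergence, while the right side does not. ∎

**Corollary IV.12.** *Consider the single-channel network*

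$$
(M(\sigma)e)_i=Fe_i+g\sum_{j\in\{0,\pm\iota_1,\dots,\pm\iota_d\}}a_j(\sigma_i)\,h^\top e_{i+j},\qquad g,h\in\mathbb R^N .
$$

*Suppose that $(F,g,h^\top)$ is minimal, that two modes differ in $a_0$ and in no other gain, and that $\|M(\sigma)e\|\ge\kappa\|e\|$ for all $\sigma$ and $e$. Then the conclusions of Theorems IV.4 and IV.5 hold:*

1. *always, if no link gain $a_j(s)$, $j\neq0$, vanishes;*
2. *for almost all such parameter values, if a prescribed set of link gains vanishes and every link is present in some mode.*

*Proof.* Take $[\cdot]=\|\cdot\|$ and $b=g\mathbf 1_0$. Let $c$ be $h\mathbf 1_0$ times the difference of the two values of $a_0$. Assumptions IV.1 and IV.2(i) hold. Output feedback preserves minimality, so Lemma IV.10 gives the rest of Assumption IV.2.

In case 1, let $\nu$ be the relative degree. A signal started from $b$ first reaches the output of node $\pm k\iota_a$ at time $k\nu+\nu-1$, along a unique path. Its value is $(h^\top F^{\nu-1}g)^{k+1}$ times a product of $k$ link gains. Lemma IV.11(1) applies.

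In case 2, choose $\phi_0$ with all entries of $F,g,h$ and all present link gains equal to one, and with $a_0\in\{0,1\}$ differing in the two modes. Then $|c_j^\top U_tb|\ge1$ once the links of a fixed shortest path to $j$ have appeared in succession. This takes expected time at most $C|j|$. Markov's inequality gives Assumption IV.3 at $\phi_0$, and Lemma IV.11(2) applies. ∎

**Remark IV.13.** *No fixed degree suffices.* Given $p_0>0$, put $\alpha=3^{1/p_0}$ and consider

$$
e_i^+=\xi_ie_i+a(e_{i-1}+e_{i+1}),
$$

where $\xi_i$ equals $\alpha$ or $\alpha^{-2}$ with equal probabilities. Since $\mathbb E\log\xi_i<0$, we have $\Phi_1(p)=\mathbb E\xi_i^p+2a^p<1$ for a small $p$ and then a small $a>0$. For small $a$, Corollary IV.12(1) applies, and (a)–(e) hold. However, $\mathbb E|U_t(0,0)|^p\ge(3/2)^t$ for all $p\ge p_0$, which excludes simulation functions of these degrees. In particular, the range $p\ge1$ used in [1] is too small for random switching.

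*Assumption IV.1 cannot be dropped.* Let $e_i^+=\xi_i(e_{i-1}+3e_i+e_{i+1})$, where $\xi_i\in\{0,2\}$ vanishes with small positive probability. Every finite ring eventually reaches zero, so $\lambda_n=-\infty$. On $\mathbb Z$, the support of $U_t\mathbf 1_0$ is a supercritical oriented percolation cluster. It survives with positive probability and has expected size of order $t$ [22]. Assumptions IV.2 and IV.3 hold, yet $\|U_t\mathbf 1_0\|\ge2^t$ on survival.

The first part of Theorem IV.4 also covers noninvertible systems, including the random-sign model of [15].

**Corollary IV.14.** *Let $\xi_j(t)$ be independent, identically distributed and nonconstant, with finitely many values in $\mathbb C\setminus\{0\}$. On $\mathbb Z^d$, define*

$$
Z_0=\mathbf 1_0,\qquad Z_{t+1}(i)=\sum_{j-i\in\{\pm\iota_1,\dots,\pm\iota_d\}}\xi_j(t)Z_t(j).
$$

*Then $t^{-1}\log\max_i|Z_t(i)|$ converges almost surely to the constant (2).*

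*Proof.* Take $[\cdot]=\|\cdot\|$ and $c=\mathbf 1_0$. Changing the weight at the origin gives Assumption IV.2(i), with $b$ a multiple of the indicator of the origin's nearest neighbors. Lemma IV.10 gives (ii) and (iii). The unique shortest paths along the coordinate axes give the hypothesis of Lemma IV.11(1).

It remains to check Assumption IV.1 on $\mathbb Z^d$. Let $\|e\|=1$ and $|e_{j_0}|\ge1/2$. Put $\beta=\min|\xi|/(4d\max|\xi|)$ and $\varepsilon=\kappa\beta^{3k}$, where $\kappa$ is small and depends only on the set of weights. Suppose that $\|M(\sigma)e\|\le\varepsilon$ for some $\sigma$.

If $|e_j|\min|\xi|\ge2\varepsilon$, then row $j+\iota_1$ forces $|e_{j'}|\ge\beta|e_j|$ at a node $j'$ with larger first coordinate. We can therefore fix nodes $j_0,\dots,j_{3k}$, depending only on $e$ and $k$, with increasing first coordinates and $|e_{j_l}|\ge\beta^l/2$.

Given the other weights, at most one value of $\xi_{j_l}$ makes $|(U_1e)_{j_l+\iota_1}|\le\varepsilon$. The rows with $l$ divisible by three involve disjoint sets of weights. Thus

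$$
\mathbb P\big(\|U_1e\|\le\kappa\beta^{3k}\big)\le\pi_{\max}^k,
$$

where $\pi_{\max}<1$ is the largest probability of a single weight. Together with $\|U_1e\|\le L$, this gives the required second moment. ∎

## V. Example

Consider the ring of swing equations in [1], now with random modes. Each bus is fed by its left neighbor in mode 1 and by its right neighbor in mode 2. With normalized interface gains $k_1,k_2$, the unforced error satisfies

$$
e_i^+=Fe_i+\begin{cases}a_1\,gh^\top e_{i-1},&\sigma_i=1,\\ a_2\,gh^\top e_{i+1},&\sigma_i=2,\end{cases}
$$

$$
F=\begin{bmatrix}1&1\\-k_1&1-k_2\end{bmatrix},\qquad g=\begin{bmatrix}0\\1\end{bmatrix},\qquad h=\begin{bmatrix}1\\0\end{bmatrix}.
$$

Here $a_s$ is the line coefficient divided by the inertia. Gains for which $F$ has complex eigenvalues are allowed. Assume that $|\det F|>\max_s|a_s|$ and $|a_1|\ne|a_2|$, and take $[\cdot]=\|\cdot\|$.

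The identity

$$
h^\top F^{-1}e_i^+=h^\top e_i-\frac{a_{\sigma_i}}{\det F}\,h^\top e_{i\mp1}
$$

bounds $\sup_i|h^\top e_i|$, and hence $\|e\|$, by $C\|e^+\|$. This gives Assumption IV.1.

The two modes differ by $bc^\top$, where $b=g\mathbf 1_0$ and $c=h(a_1\mathbf 1_{-1}-a_2\mathbf 1_1)$. Since $a_1z^{-1}-a_2z$ has no zero on the unit circle, Lemma IV.10 gives Assumption IV.2.

At $(k_1,k_2,a_1,a_2)=(0,0,1,0)$, all entries are nonnegative integers, and a signal reaches node $j>0$ in expected time $O(j)$. Lemma IV.11(2) therefore applies. Both theorems hold for almost all parameters in the stated range.

As a second model, let every line remain connected while its coefficient $a(\sigma_i)$ switches among at least two positive values:

$$
e_i^+=Fe_i+gh^\top\big(a(\sigma_i)(e_{i+1}-e_i)-a(\sigma_{i-1})(e_i-e_{i-1})\big).
$$

Use the difference seminorm and assume $|\det F|>4\max_sa(s)$. The differences $e_{i+1}-e_i$ satisfy a closed system whose coupling gains have absolute row sums at most $4\max_sa(s)$. The preceding argument gives Assumption IV.1.

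Here $b=g(\mathbf 1_0-\mathbf 1_1)$, and $c$ is a nonzero multiple of $h(\mathbf 1_1-\mathbf 1_0)$. Since $h^\top g=0$, the values $c_i^\top e$ and $c_i^\top U_1e$ determine $e_{i+1}-e_i$, which gives Assumption IV.2(ii). Lemma IV.10 gives (iii). The two fronts of $U_tb$ advance one node every two steps, with amplitudes that are products of line coefficients, so Lemma IV.11(1) applies.

For this model, both theorems hold for *all* parameters in the stated range. In particular, almost sure decay at a common rate on infinitely many rings yields one compositional certificate for the infinite chain and all sufficiently large rings.

## VI. Conclusions

For lattices of identical linear subsystems with independent random modes, and under three nondegeneracy assumptions, the almost sure error rates of finite tori converge to that of the infinite network. Small-gain composition certifies every case in which the limit is negative, once local functions may have a small degree and depend on a neighborhood.

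The proof gives no rate of convergence in $n$. For links that can vanish, we established propagation only for almost all parameters, and we do not know whether Assumption IV.3 can be removed. Markovian modes and heterogeneous subsystems are not covered.
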